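# Hidden State Estimation in Redundant Linear Dynamical Systems: The Limit of the Bayesian Posterior and Its Two Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear dynamical system with too many hidden variables can fit the data either by stopping the redundant variables or by letting them move unobserved. This paper determines which of these Bayesian learning does. For every true system and any number of redundant variables, we derive an explicit approximation of the posterior whose total variation error vanishes as the number of training sequences grows. It has two phase transitions. Under an ordinary prior, the redundant states stop if and only if there are at least as many outputs as noise sources in the learner. Their Kalman estimates stop if and only if there are at least as many outputs as noise sources in the true system. At either threshold, the decay exponents of the redundant states are independent uniform random variables. A determinant factor in the prior shifts both thresholds, so that one overfitted model recovers the true dimension and the true conditional law of the hidden path, up to a linear embedding.

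**Keywords:** Kalman Filter, Bayesian Learning, Singular Models, Hidden State Estimation

## 1 Introduction

Linear dynamical systems explain a time series through a hidden state, and in tracking, navigation and fault detection that state is the object of interest. When the coefficients must be learned, the dimension of the state is usually unknown as well. The learner may then have redundant hidden variables.

Naito and Yamazaki [7] showed that such a learner is singular, and bounded its generalization error for one hidden variable and white-noise data. They also observed two regions in the posterior. In one, the redundant state does not move, which is the desired estimate. In the other, it moves arbitrarily and is disconnected from the output. They pointed out that this adverse estimate can arise in any direction of the state space, and posed the detection of the hidden dimension as an essential problem. Their later paper [8] studies the generalization error and the marginal likelihood in general dimensions. These quantities concern the observed sequences, and do not by themselves say what happens to the states.

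For discrete hidden variables, more is known. Rousseau and Mengersen [9] found a threshold on the prior below which redundant mixture components are emptied. Related results cover hidden Markov models [4] and the estimation of labels [12]. For linear systems, Bryutkin et al. [3] proved a Bernstein–von Mises theorem in an identifiable canonical form and showed that it fails in the standard parametrization. Watanabe's theory [11] describes a limit posterior for general singular models, but on a resolution of singularities that has to be found first.

The present paper derives the limit posterior of a redundant linear dynamical system explicitly and uses it to settle the question raised in [7]. The true system need not be stable, diagonalizable or generic. The main difficulty is to control parameters at which redundant eigenvalues collide with one another or with true ones. We do this by a volume estimate in which the constraints on the state matrix cancel against an approximate symmetry group.

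Two ideas have precedents. Sorting parameters by the sizes of singular values and minimizing a piecewise linear cost is used in [10] to rederive the learning coefficient of reduced rank regression [1]. Uniform laws for logarithmic coordinates appear in the degeneration of volume forms [2]. Our proofs use neither result.

Section 2 defines the system, and Section 3 describes Bayesian learning. Section 4 states and proves the results. Section 5 discusses them and concludes.

## 2 Linear Dynamical Systems

The learning model is
$$z_{t+1}=Az_t+De_t,\qquad x_t=Cz_t+v_t,\qquad z_1=0. \tag{1}$$
Here $z_t\in\mathbf R^q$ and $x_t\in\mathbf R^p$, and the noises $e_t\in\mathbf R^m$ and $v_t\in\mathbf R^p$ are independent and standard normal. The parameter is $w=(A,C,D)$. The model of [7] has $m=q$. An unknown $z_1$ is treated in Corollary 4.2.

Let $\Gamma=\Gamma(A,C)$ be the matrix with block rows $C,CA,\dots,CA^{T-2}$, and put
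$$M=\Gamma D,\qquad S(w)=MM^\top .$$
The sequence $X=(x_1,\dots,x_T)$ is centered normal with covariance
$$\Sigma(w)=I+\mathcal L S(w),\qquad (\mathcal LS)_{t,\tau}=\sum_{1\le l<\min(t,\tau)}S_{t-l,\tau-l}, \tag{2}$$
where the indices refer to $p\times p$ blocks. The linear map $\mathcal L$ is injective, because $(\mathcal LS)_{t+1,\tau+1}-(\mathcal LS)_{t,\tau}=S_{t,\tau}$.

An invertible matrix $g$ and an orthogonal matrix $U\in\mathbb O(m)$ act by
$$(g,U)\cdot(A,C,D)=(gAg^{-1},\,Cg^{-1},\,gDU^\top).$$
This action preserves $S$ and multiplies Lebesgue measure by $|\det g|^{m-p}$. The direct sum $w_1\oplus w_2$ of two systems has state matrix $A_1\oplus A_2$, output matrix $[C_1,C_2]$, and noise matrix $D_1$ stacked above $D_2$.

The true distribution is any system of the form (1). By the Kalman decomposition [6], it has a realization $(A_0,C_0,B_0)$ with $r$ states such that $(A_0,B_0)$ is controllable, $(C_0,A_0)$ is observable, and $B_0\in\mathbf R^{r\times s}$ has rank $s$. Thus $s$ is the number of true noise sources. White noise is the case $r=s=0$, in which empty blocks are omitted. The true matrices $\Gamma_0$ and $M_0=\Gamma_0B_0$ have full column rank. We write $S_0=M_0M_0^\top$ and $\Sigma_0=I+\mathcal LS_0$, and assume throughout that
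$$k:=q-r\ge1,\qquad m>s,\qquad T\ge q+r+1. \tag{3}$$
The second condition is automatic when $m=q$.

We split $D=[B,N]$ after its first $s$ columns, and write
$$w_0=(A_0,C_0,[B_0,0]),\qquad \bar w=w_0\oplus0=(\bar A,\bar C,[\bar B,0]),$$
where $\bar w$ has $q$ states.

## 3 Bayesian Learning and Hidden State Estimation

Three $q\times q$ matrices describe the hidden states of a system $w$:
$$P=\sum_{t=1}^T\mathbb E_w[z_tz_t^\top],\qquad \hat P=\sum_{t=1}^T\mathbb E_w[\hat z_{t|T}\hat z_{t|T}^\top],\qquad Q=\Gamma^\top\Gamma .$$
Here $\hat z_{t|T}=\mathbb E_w[z_t|X]$ is the smoothed Kalman estimate [5]. The matrix $P$ measures the movement of the state, $\hat P$ the movement of its estimate, and $Q$ its influence on the output.

We use the prior
$$\varphi(w)=\varphi_0(w)\,(\det Q(w))^{\gamma/2},\qquad\gamma\ge0, \tag{4}$$
where $\varphi_0$ is continuous, positive, and decays faster than every power of $\|w\|$. The normal prior of [7] has $\gamma=0$. Put
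$$\nu=p+\gamma,\qquad \epsilon=n^{-1/2}.$$

Let $X_1,\dots,X_n$ be independent training sequences from the true system. The matrix
$$\xi_n=\sqrt n\Big(\frac1n\sum_iX_iX_i^\top-\Sigma_0\Big)$$
is asymptotically normal. With $\Omega=\Sigma(w)^{-1}$ and $\Omega_0=\Sigma_0^{-1}$, the likelihood ratio against the truth is
$$L_n(w)=\exp\Big(-nH(w)-\tfrac{\sqrt n}{2}\operatorname{tr}\big((\Omega-\Omega_0)\xi_n\big)\Big), \tag{5}$$
where $H=\frac12\{\operatorname{tr}(\Omega\Sigma_0)-pT-\log\det(\Omega\Sigma_0)\}$ is the Kullback information. The posterior is $L_n\varphi\,dw/Z_n$, with $Z_n=\int L_n\varphi\,dw$.

If $S(w)=S_0+\epsilon h$, Taylor expansion gives $\log L_n=\ell_{\xi_n}(h)+o(1)$, uniformly for bounded $h$ and $\xi_n$, where
$$\ell_\xi(h)=\tfrac12\operatorname{tr}\big(\Omega_0(\mathcal Lh)\Omega_0\xi\big)-\tfrac14\operatorname{tr}\big((\Omega_0\mathcal Lh)^2\big). \tag{6}$$

## 4 Analysis of the Posterior Distribution

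### 4.1 Main results

A redundant state whose output coefficient has size $\epsilon^u$ will turn out to cost prior mass $\epsilon^{f(u)}$, where
$$f(u)=\nu u+s(1-u)+(m-s)\big(\tfrac12-u\big)_+,\qquad 0\le u\le1 .$$
The slope of $f$ is $\nu-m$ on $[0,\frac12]$ and $\nu-s$ on $[\frac12,1]$. Let $\mathcal I$ be the set of minimizers. It is an interval if $\nu\in\{s,m\}$, which we call the *critical* case, and a single point otherwise.

A random variable has *exact order* $a_n$ if its ratio to $a_n$ and the inverse ratio are both bounded in probability.

**Theorem 4.1** *Assume (3) and (4). One can draw $w$ from the posterior jointly with $u_1,\dots,u_k$, which are i.i.d. uniform on $\mathcal I$ and independent of the data, so that the following holds. Each of $P(w)$, $\hat P(w)$ and $Q(w)$ has $r$ eigenvalues of exact order $1$. The other $k$ eigenvalues, indexed by $j$, have these exact orders:*

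| Range | $\mathcal I$ | State, $P$ | Estimate, $\hat P$ | Influence, $Q$ |
|---|---|---|---|---|
| $\nu>m$ | $\{0\}$ | $n^{-1/2}$ | $n^{-1}$ | $1$ |
| $\nu=m$ | $[0,\frac12]$ | $n^{u_j-1/2}$ | $n^{u_j-1}$ | $n^{-u_j}$ |
| $s<\nu<m$ | $\{\frac12\}$ | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\nu=s$ | $[\frac12,1]$ | $1$ | $n^{u_j-1}$ | $n^{-u_j}$ |
| $\nu<s$ | $\{1\}$ | $1$ | $1$ | $n^{-1}$ |

This follows from a description of the whole posterior, for which we introduce coordinates.

**Coordinates for the true part.** Among perturbations of $(A_0,C_0,B_0)$, the group action generates those of the form
$$(YA_0-A_0Y,\ -C_0Y,\ YB_0-B_0\omega),\qquad Y\in\mathbf R^{r\times r},\quad\omega=-\omega^\top\in\mathbf R^{s\times s}.$$
If such a triple vanishes, observability gives $Y=0$, and then $\omega=0$. Let $\Theta_1$ be the orthogonal complement of these triples. Let $\Theta_2=\{\theta_2\in\mathbf R^{r\times(m-s)}:B_0^\top\theta_2=0\}$, regarded as perturbations of the $N$-part of $w_0$. Put
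$$\lambda_0=\dim\Theta_1+\tfrac12\dim\Theta_2=r(p+s)-\tfrac12s(s-1)+\tfrac12(r-s)(m-s).$$

**Coordinates for the learner.** Let $\mathcal Y$ consist of the tuples $y=(g,U,\theta_1,\theta_2,\Lambda,c,b,d,u)$ with
$$g\in GL_q,\quad U\in\mathbb O(m),\quad\theta_i\in\Theta_i,\quad\Lambda\in\mathbf R^{k\times k},\quad c\in\mathbf R^{p\times k},\quad b\in\mathbf R^{k\times s},\quad d\in\mathbf R^{k\times(m-s)},$$
such that $\Lambda$ and $A_0$ have no common eigenvalue and the following holds.

- In the noncritical case, the last $k$ columns of $g$ are orthonormal, and every $u_j$ equals the point of $\mathcal I$.
- In the critical case, the last $k$ columns of $g$ and all columns of $c$ are unit vectors, $\Lambda$ is diagonal with distinct entries, and every $u_j$ is interior to $\mathcal I$.

Let $dy$ be the product of the Lebesgue and rotation-invariant measures on these factors. Writing $\epsilon^u=\operatorname{diag}(\epsilon^{u_j})$, and similarly for other exponents, define
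$$\Psi_n(y)=(g,U)\cdot\Big((w_0+\epsilon\theta_1+\epsilon^{1/2}\theta_2)\oplus\big(\Lambda,\ c\,\epsilon^u,\ [\epsilon^{1-u}b,\ \epsilon^{(1/2-u)_+}d]\big)\Big). \tag{7}$$
Locally uniformly on $\mathcal Y$, the map $\Psi_n$ converges to a map $\Psi_\infty$, and $(S(\Psi_n(y))-S_0)/\epsilon$ converges to
$$h(y)=M_0E^\top+EM_0^\top+FF^\top,$$
$$E=\dot M(\theta_1)+\Gamma(\Lambda,c)\,b,\qquad F=\Gamma_0\theta_2+1_{\{\nu>s\}}\Gamma(\Lambda,c)\,d .$$
Here $\dot M$ is the derivative of $\Gamma(A,C)B$ at $(A_0,C_0,B_0)$.

Put $\Gamma_y=[\Gamma_0,\Gamma(\Lambda,c)]$. Let $\Delta(\Lambda)$ be the squared resultant of the characteristic polynomials of $A_0$ and $\Lambda$, multiplied in the critical case by $\prod_{i<j}(\Lambda_{ii}-\Lambda_{jj})^2$. Define
$$\pi_\xi(y)=\varphi_0(\Psi_\infty(y))\,|\det g|^{m-\nu-q}\,\Delta(\Lambda)\,\det(\Gamma_y^\top\Gamma_y)^{\gamma/2}\,e^{\ell_\xi(h(y))}. \tag{8}$$
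This function does not depend on $u$. Finally, put
$$\zeta_n=\epsilon^{\lambda_0+k\min f}\big(\log\tfrac1\epsilon\big)^{k_*},$$
where $k_*=k$ in the critical case and $k_*=0$ otherwise.

**Theorem 4.2** *Assume (3) and (4). The integral $Z(\xi)=\int_{\mathcal Y}\pi_\xi\,dy$ is finite, positive and continuous in $\xi$. The total variation distance between the posterior and the law of $\Psi_n(y)$, where $y$ has density $\pi_{\xi_n}/Z(\xi_n)$, tends to zero in probability. Moreover, $Z_n/\zeta_n-c_*Z(\xi_n)\to0$ in probability for a constant $c_*>0$.*

### 4.2 Volume estimates

Since $\xi_n$ is tight, we may treat it in the lemmas as an arbitrary symmetric matrix in a fixed bounded set, with $L_n$ defined by (5). All estimates are uniform over that set. Put
$$\rho(w)=\max\{\|w\|,\ \|S(w)-S_0\|/\epsilon\}.$$

**Lemma 4.1** *For every $l$, the function $L_n\varphi_0\,(1+\rho)^l$ is bounded uniformly in $n$ and $w$.*

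**Proof:** We have $\Omega,\Omega_0\le I$. On this convex set, the Hessian of $H$ with respect to $\Omega$ is at least $\frac12$ in the Frobenius norm. Hence $H\ge\frac14\|\Omega-\Omega_0\|^2$, and (5) gives $L_n\le\text{const}\cdot e^{-n\|\Omega-\Omega_0\|^2/8}$. Since $\mathcal L$ is injective, there is $a>0$ with
$$L_n\le\text{const}\cdot\exp\big(-an\min\{1,\|S-S_0\|^2\}\big).$$
If $\|S-S_0\|\le1$, combine this with the decay of $\varphi_0$. Otherwise, use in addition $\rho\le\text{const}\cdot\sqrt n\,(1+\|w\|)^{2T}$. **End of Proof**

We next define boxes around $\bar w$. A *scale* is a vector $\sigma=(\sigma_1,\dots,\sigma_k)$ of powers of two in $[\epsilon,1]$. Write $\sigma_j=\epsilon^{1-\bar u_j}$, and set
$$\alpha_i=\epsilon,\quad\beta_i=1\quad(i\le r),\qquad\alpha_{r+j}=\beta_{r+j}=\sigma_j\quad(j\le k).$$
Let $\mathfrak a_\sigma$ be the set of $q\times q$ matrices $Y$ with $|Y_{ij}|\le\min(1,\alpha_i/\beta_j)$. Let $\mathcal B_\sigma$ be the set of $(A,C,[B,N])$ with
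$$A\in\mathfrak a_\sigma,\qquad|C_{ij}|\le\epsilon/\beta_j,\qquad|B_{ij}|\le\alpha_i,\qquad|N_{ij}|\le\min(1,\alpha_i/\sqrt\epsilon). \tag{9}$$
Let $\mathfrak u$ be the set of $m\times m$ matrices whose blocks, split at $s$, have entries bounded by $\left(\begin{smallmatrix}\epsilon&\sqrt\epsilon\\ \sqrt\epsilon&1\end{smallmatrix}\right)$. For any of these sets, $O(\cdot)$ denotes its dilate by an $O(1)$ factor.

These boxes have the following stability property:
$$g^{\pm1}\in I+O(\mathfrak a_\sigma),\quad U\in I+O(\mathfrak u),\quad w\in\bar w+O(\mathcal B_\sigma)\quad\Longrightarrow\quad(g,U)\cdot w\in\bar w+O(\mathcal B_\sigma). \tag{10}$$
To check it, note three facts.

- Since $\alpha_i\le\beta_i$, multiplication by $Y\in\mathfrak a_\sigma$ preserves each bound in (9) up to the factor $q$.
- Since $\alpha_i=\epsilon$ and $\beta_i=1$ for $i\le r$, multiplication by $\bar A$ preserves the bounds up to a constant. For the same reason, $\bar CY$ and $Y\bar B$ satisfy the bounds for $C$ and $B$ up to a constant.
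- If $[B,N]$ satisfies (9) or equals $[\bar B,0]$, its product with an element of $\mathfrak u$ satisfies (9) up to a constant.

The same facts show that column $r+j$ of $CA^i$ is $O(\epsilon/\sigma_j)$ on $\bar w+O(\mathcal B_\sigma)$. On that set, Hadamard's inequality therefore gives
$$(\det Q)^{1/2}=O\big(\epsilon^{\sum_j\bar u_j}\big). \tag{11}$$

In the next two lemmas, $R\ge2$ and $\epsilon\le R^{-\kappa_0}$ for a sufficiently large fixed $\kappa_0$. Implied constants are at most a fixed power of $R$.

**Lemma 4.2** *If $\rho(w)\le R$, there are a scale $\sigma$ and a pair $(g,U)$ with $g^{\pm1}=O(1)$ such that $(g,U)\cdot w\in\bar w+O(\mathcal B_\sigma)$.*

**Proof:** Let $^+$ denote the Moore–Penrose inverse. The matrix
$$U_1=M^\top M_0^{+\top}\big(M_0^+SM_0^{+\top}\big)^{-1/2}$$
has orthonormal columns, and $MU_1=M_0+O(\epsilon)$. Complete it to an orthogonal matrix $[U_1,U_2]$. Then $MU_2U_2^\top M^\top=S-MU_1U_1^\top M^\top=O(\epsilon)$. After this rotation of the noise,
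$$\Gamma B=M_0+O(\epsilon),\qquad\Gamma N=O(\sqrt\epsilon).$$

Put $\tilde D=[B,\sqrt\epsilon N]$. The matrices $CA^i\tilde D-C_0A_0^i[B_0,0]$ are $O(\epsilon)$ for $i\le T-2$. They satisfy the linear recursion given by the product $\chi=\chi_A\chi_{A_0}$ of the characteristic polynomials, which has degree $q+r\le T-1$. They are therefore $O(\epsilon)$ for all $i\le T+q+r$.

Let $K=[\tilde D,A\tilde D,\dots,A^{q+r-1}\tilde D]$, and define $K_0$ in the same way from $A_0$ and $[B_0,0]$. With the block companion matrix $Z_\chi=O(1)$,
$$\Gamma K=\Gamma_0K_0+O(\epsilon),\qquad AK=KZ_\chi,\qquad A_0K_0=K_0Z_\chi. \tag{12}$$

Put $J=\Gamma_0^+\Gamma$, so that $JK=K_0+O(\epsilon)$. Since $K_0$ has full row rank, $J'=KK_0^+(JKK_0^+)^{-1}$ is an $O(1)$ right inverse of $J$. Let the columns of $J''$ be an orthonormal basis of $\ker J$. Change the state coordinates by
$$g=\begin{pmatrix}J\\ J''^\top(I-J'J)\end{pmatrix},\qquad g^{-1}=[J',J''].$$
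In the new coordinates, the row blocks of $K$ satisfy $K_1=K_0+O(\epsilon)$ and $K_2K_0^+=0$.

By rotating $J''$, we may assume $K_2=\tau V_2$. Here $\tau=\operatorname{diag}(\tau_j)$ with $0\le\tau_j=O(1)$, and the rows of $V_2$ are orthonormal and orthogonal to those of $K_0$. Thus $K=(I_r\oplus\tau)V$, where $V$ has an $O(1)$ right inverse. By (12),
$$(A-\bar A)K=\begin{pmatrix}O(\epsilon)\\ \tau V_2Z_\chi\end{pmatrix},\qquad(C-\bar C)K=O(\epsilon). \tag{13}$$

Let $\sigma_j$ be the least power of two that is at least $\min(1,\max(\epsilon,\tau_j))$. Then $\tau_j=O(\sigma_j)$ and $\sigma_j\le2(\epsilon+\tau_j)$. Multiply (13) by the right inverse of $V$. Since $A$ and $C$ are also $O(1)$, we get
$$(A-\bar A)_{ij}\,\beta_j=O(\alpha_i),\qquad(C-\bar C)_{ij}\,\beta_j=O(\epsilon).$$
The bounds on $B-\bar B$ and $N$ follow because $\tilde D$ is the first column block of $K$ and $N=O(1)$. **End of Proof**

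Let $W_\sigma$ be the compact set of $w$ with $\rho(w)\le R$ for which Lemma 4.2 holds with scale $\sigma$.

**Lemma 4.3** *There are fixed $\kappa_1,\kappa_2$ such that, for every conjugation-invariant Borel set $\mathcal A$ of matrices,*
$$\int_{W_\sigma\cap\{A\in\mathcal A\}}(\det Q)^{\gamma/2}dw\ \le\ R^{\kappa_1}\,\epsilon^{\lambda_0+\sum_jf(\bar u_j)}\,\Pr\big(\bar A+R^{\kappa_2}Y\in\mathcal A\big),$$
*where $Y$ is uniform on $\mathfrak a_\sigma$.*

**Proof:** Let $\mathcal N$ be the set of pairs $(I+Y,e^\omega)$ with $Y\in\mathfrak a_\sigma/2q$ and $\omega=-\omega^\top\in\mathfrak u/2m$. The power series of $(I+Y)^{-1}$ and $e^\omega$ show that these pairs satisfy the hypotheses of (10). The Haar measure of $\mathcal N$ is at least
$$\text{const}\cdot\operatorname{vol}(\mathfrak a_\sigma)\,\epsilon^{s(s-1)/2+s(m-s)/2}. \tag{14}$$

Put $W=W_\sigma\cap\{A\in\mathcal A\}$ and $\mathcal B'=(\bar w+R^{\kappa_2}\mathcal B_\sigma)\cap\{A\in\mathcal A\}$. If $\kappa_2$ is large enough, then by (10) each $w\in W$ is mapped into $\mathcal B'$ by a whole right translate of $\mathcal N$. All these translates lie in a set $\{g^{\pm1}=O(1)\}$. That set has Haar measure $O(1)$, and its elements distort volume by $O(1)$. Fubini's theorem gives
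$$\operatorname{vol}(W)\cdot\operatorname{Haar}(\mathcal N)\le O(1)\operatorname{vol}(\mathcal B').$$

By (9), $\operatorname{vol}(\mathcal B')$ is the stated probability times
$$O(1)\operatorname{vol}(\mathfrak a_\sigma)\,\epsilon^{rp+rs+r(m-s)/2}\prod_j\epsilon^{p\bar u_j+s(1-\bar u_j)+(m-s)(1/2-\bar u_j)_+}.$$
Divide by (14), so that $\operatorname{vol}(\mathfrak a_\sigma)$ cancels. Finally, apply (11), which holds on $W_\sigma$ because $g$ changes $\det Q$ by the factor $(\det g)^{-2}$. **End of Proof**

As $\sigma_j$ runs over the powers of two, $\epsilon^{f(\bar u_j)}$ is constant while $\bar u_j\in\mathcal I$ and decreases geometrically away from $\mathcal I$. Hence
$$\sum_\sigma\epsilon^{\lambda_0+\sum_jf(\bar u_j)}\le\text{const}\cdot\zeta_n. \tag{15}$$

### 4.3 Proofs of the theorems

We first record two facts about the true part. Let $Y$ be an $r\times r$ matrix, and let $\omega$ be a skew-symmetric $m\times m$ matrix whose lower right block is zero. Put
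$$\Phi(Y,\omega,\theta)=(e^Y,e^\omega)\cdot(w_0+\theta),\qquad\theta=\theta_1+\theta_2\in\Theta_1\oplus\Theta_2 .$$
The derivative of $\Phi$ at zero is the direct sum of two isomorphisms, $(Y,\omega_{11},\theta_1)\mapsto(\delta A,\delta C,\delta B)$ and $(\omega_{12},\theta_2)\mapsto\delta N$. So $\Phi$ is a local diffeomorphism.

**(a)** If a system differs from $w_0$ by $O(\epsilon)$ in $(A,C,B)$ and by $O(\sqrt\epsilon)$ in $N$, its coordinates satisfy $Y,\omega_{11},\theta_1=O(\epsilon)$ and $\omega_{12},\theta_2=O(\sqrt\epsilon)$. This holds because the second-order remainder of $\Phi^{-1}$ is $O(\epsilon)$.

**(b)** If $(g_1,U)\cdot(w_0+\theta)=w_0+\theta'$ with $\theta,\theta'$ small, then $g_1=I$ and $U\in I_s\oplus\mathbb O(m-s)$. Indeed, comparing observability matrices shows that $g_1$ is near $I$. Since $B_0$ has full rank, it follows that $U=e^\omega(I_s\oplus U')$ with $\omega$ small. The matrix $U'$ preserves $\Theta_2$, so injectivity of $\Phi$ gives the claim.

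Let $\mathcal H$ be the product of $\mathbb O(m-s)$ with $\mathbb O(k)$ in the noncritical case, and with the group of signed $k\times k$ permutation matrices in the critical case. It acts freely on $\mathcal Y$ by changing the bases of the extra noises and the redundant states, and compensating in $U$ and $g$. This action preserves $dy$ and every $\Psi_n$.

**Lemma 4.4** *There is $c_*>0$ such that the following holds for every $\mathcal H$-invariant compact set $\mathcal K\subset\mathcal Y$ and all large $n$. The restriction of $L_n\varphi\,dw$ to $\Psi_n(\mathcal K)$ is the image under $\Psi_n$ of $c_*\zeta_n(\pi_{\xi_n}+o(1))1_{\mathcal K}\,dy$, where $o(1)$ is uniform on $\mathcal K$.*

**Proof:** Suppose that $\Psi_n(y)=\Psi_n(y')$ with $y,y'\in\mathcal K$. The spectra of the true and redundant blocks are separated, so $g^{-1}g'$ is block diagonal. Fact (b) applies to its first block. The normalizations in $\mathcal Y$ force its second block to be orthogonal in the noncritical case and a signed permutation in the critical case. Thus the fibers of $\Psi_n$ in $\mathcal K$ are exactly the $\mathcal H$-orbits.

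We compute the Jacobian as in Weyl's integration formula, first in the unscaled coordinates
$$w=(g,U)\cdot\big((w_0+\theta)\oplus(\Lambda,C',D')\big).$$
Let $A_1$ be the state matrix of $w_0+\theta$, and put $Y=g^{-1}\delta g$. The linear map $(g,U)\cdot$ contributes $|\det g|^{m-p}$. The rest of the derivative, taken modulo $\mathcal H$, is block triangular with the following diagonal blocks.

- The blocks $Y_{12}$ and $Y_{21}$ move the off-diagonal blocks of the state matrix by $Y_{12}\Lambda-A_1Y_{12}$ and $Y_{21}A_1-\Lambda Y_{21}$. They contribute the squared resultant of $\chi_{A_1}$ and $\chi_\Lambda$.
- In the critical case, the off-diagonal entries of $Y_{22}$ contribute $\prod_{i<j}(\Lambda_{ii}-\Lambda_{jj})^2$.
- The variables $(Y_{11},\delta U,\delta\theta)$ contribute the Jacobian of $\Phi$ at $(0,0,\theta)$. This tends to a nonzero constant as $\theta\to0$.
- The variables $(\Lambda,C',D')$ contribute $1$.

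The entries of $Y$ used here define the invariant measure on $GL_q$ modulo $I_r\oplus GL_k$, or modulo its diagonal subgroup in the critical case. Apply polar decomposition to the last $k$ columns in the Haar measure $|\det g|^{-q}dg$, jointly or one column at a time, respectively. This identifies the invariant measure with a constant times $|\det g|^{-q}dg$ on our normalized matrices. Therefore, as $\theta\to0$,
$$dw=(c_*+o(1))\,|\det g|^{m-p-q}\,\Delta(\Lambda)\,dg\,dU\,d\theta\,d\Lambda\,dC'\,dD'. \tag{16}$$

Now substitute (7). In the critical case, the substitution for column $j$ of $C'$ is the polar change of variables
$$dC'_j=\log(1/\epsilon)\,\epsilon^{pu_j}\,du_j\,dc_j .$$
In both cases,
$$(\det Q)^{\gamma/2}=\epsilon^{\gamma\sum_ju_j}|\det g|^{-\gamma}\big(\det(\Gamma_y^\top\Gamma_y)^{\gamma/2}+o(1)\big).$$
Since $f(u_j)=\min f$, the powers of $\epsilon$ and the logarithms multiply to $\zeta_n$. Equation (6) and the continuity of $\varphi_0$ supply the remaining factors of (8). **End of Proof**

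**Lemma 4.5** *For every $\eta>0$ there is an $\mathcal H$-invariant compact set $\mathcal K\subset\mathcal Y$ such that $\int_{w\notin\Psi_n(\mathcal K)}L_n\varphi\,dw\le\eta\zeta_n$ for all large $n$.*

**Proof:** We discard finitely many sets, each with integral at most an arbitrarily small multiple of $\zeta_n$. We then show that the remaining points have the form (7) with $y$ in a compact set.

*Step 1: large $\rho$.* Let $R\le\epsilon^{-1/\kappa_0}$ be a power of two. By Lemmas 4.1–4.3 and (15), the shell $R/2<\rho\le R$ contributes at most $\text{const}\cdot R^{\kappa_1-l}\zeta_n$. By Lemma 4.1, the region $\rho>\epsilon^{-1/\kappa_0}/2$ contributes at most
$$\text{const}\cdot\epsilon^{l/2\kappa_0}\int(1+\|w\|)^{-l/2}(\det Q)^{\gamma/2}dw,$$
which is $o(\zeta_n)$ for large $l$. We may therefore fix a large $R$ and keep only $\rho\le R$. On this set we use only that $L_n\varphi_0$ is bounded.

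*Step 2: atypical scales.* Let $\delta>0$. In the noncritical case, with $\mathcal I=\{u\}$, keep the scales for which $\delta\le\epsilon^{\bar u_j-u}\le1/\delta$ for all $j$. In the critical case, keep those for which the $\bar u_j$ lie in $\mathcal I$ at distance at least $\delta$ from its endpoints and from one another. If $\delta$ is small and $n$ is large, the other terms of (15) sum to an arbitrarily small multiple of $\zeta_n$.

*Step 3: colliding eigenvalues.* Let $\psi_A$ be the quotient in the polynomial division of $\chi_A$ by $\chi_{A_0}$. Put
$$\mathcal D(A)=\operatorname{Res}(\chi_{A_0},\psi_A)\operatorname{disc}(\psi_A).$$
This polynomial is conjugation invariant, and it does not vanish identically on the matrices $A_0\oplus\operatorname{diag}(a_1,\dots,a_k)$.

Consider the uniform laws of $Y$ on all centered boxes with half-widths in $[0,1]$, the last $k$ diagonal half-widths being $1$. They form a weakly compact family that includes the uniform law on every $\mathfrak a_\sigma$. Under each of them, $\mathcal D(\bar A+R^{\kappa_2}Y)\ne0$ almost surely. The probability that $|\mathcal D|\le\delta$ is upper semicontinuous on the family and decreases to zero with $\delta$, so it tends to zero uniformly. By Lemma 4.3 and (15), we may discard $\{|\mathcal D(A)|\le\delta\}$.

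*Step 4: separation of the blocks.* From now on, constants may depend on $R$ and $\delta$. Take a remaining $w$ and move it into $\bar w+O(\mathcal B_\sigma)$ by Lemma 4.2.

Write $Y^\sharp=\beta^{-1}Y\beta$, where $\beta=\operatorname{diag}(\beta_i)$. Then $Y\in O(\mathfrak a_\sigma)$ means precisely that $Y$ and $Y^\sharp$ are bounded and the first $r$ rows of $Y^\sharp$ are $O(\epsilon)$. In particular,
$$A^\sharp=\begin{pmatrix}A_0&0\\ *&A'\end{pmatrix}+O(\epsilon)$$
with bounded blocks. So $\psi_A=\chi_{A'}+O(\epsilon)$. By Step 3, the eigenvalues of $A'$ are bounded away from one another and from those of $A_0$.

Integrate the resolvent of $A$ over small fixed circles around the eigenvalues of $A_0$. On these circles, the resolvents of both $A$ and $A^\sharp$ are bounded, by Cramer's rule. The resulting spectral projector satisfies
$$\Pi=O(1),\qquad\Pi^\sharp=\begin{pmatrix}I&0\\ *&0\end{pmatrix}+O(\epsilon).$$
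Let $G_1$ consist of the first $r$ columns of $\Pi$ and the last $k$ columns of $I-\Pi$. Then $G_1$ is bounded, $G_1^\sharp=\left(\begin{smallmatrix}I&0\\ *&I\end{smallmatrix}\right)+O(\epsilon)$, and $\det G_1\to1$. Hence $G_1^{\pm1}\in I+O(\mathfrak a_\sigma)$. Acting by $G_1^{-1}$ makes the state matrix block diagonal, say $A_1\oplus\Lambda$. By (10), the system remains in $\bar w+O(\mathcal B_\sigma)$.

In the critical case, order the states so that $\sigma_1>\dots>\sigma_k$. By Step 2, the entries of $\Lambda$ below the diagonal are $O(\epsilon^\delta)$. Its eigenvalues are separated, so a small disc around each diagonal entry contains exactly one eigenvalue, which must be real. The corresponding spectral projectors $\Pi_j$ are polynomials in $\Lambda$ with bounded coefficients.

Let column $j$ of $G_2$ be column $j$ of $\Pi_j$. Then $I\oplus G_2$ and $(I\oplus G_2)^\sharp$ are bounded, and $G_2$ is within $o(1)$ of a triangular matrix with unit diagonal. Hence $(I\oplus G_2)^{\pm1}\in I+O(\mathfrak a_\sigma)$. By (10), we may take $\Lambda$ diagonal in the critical case.

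*Step 5: coordinates.* Apply fact (a) to the first block and use (10) once more. The original parameter now has the form
$$w=(g,U)\cdot\big((w_0+\epsilon\theta_1+\sqrt\epsilon\,\theta_2)\oplus(\Lambda,C',[B',N'])\big),$$
with $g^{\pm1},\theta_1,\theta_2,\Lambda$ bounded. Column $j$ of $C'$ and rows $j$ of $B'$ and $N'$ satisfy
$$C'_j=O(\epsilon^{\bar u_j}),\qquad B'_j=O(\epsilon^{1-\bar u_j}),\qquad N'_j=O(\epsilon^{(1/2-\bar u_j)_+}). \tag{17}$$
Normalize the last $k$ columns of $g$ as required in $\mathcal Y$. This preserves (17), because the scales are comparable in the noncritical case and the normalization is diagonal in the critical case.

In the noncritical case, we now have $w=\Psi_n(y)$ with $y$ in a fixed compact set.

In the critical case, also discard the points with $\|C'_j\|<\delta'\epsilon^{\bar u_j}$ for some $j$. By (11), (15), (16) and (17), they contribute $O(\delta'^{\,p})\zeta_n$. For the other points, define $u_j$ by $\|C'_j\|=\epsilon^{u_j}$. Then $u_j-\bar u_j=O(1/\log n)$, and again $y$ lies in a fixed compact set.

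In either case, let $\mathcal K$ be the union of the $\mathcal H$-orbits of this compact set. **End of Proof**

**Proof of Theorem 4.2:** Take $\mathcal K$ from Lemma 4.5. Apply Lemma 4.4 to any larger invariant compact set $\mathcal K'$, with $\xi_n$ equal to a fixed $\xi$. This gives $c_*\int_{\mathcal K'\setminus\mathcal K}\pi_\xi\,dy\le\eta$. Hence $c_*\int_{\mathcal Y\setminus\mathcal K}\pi_\xi\,dy\le\eta$, uniformly for $\xi$ in the bounded set, and $Z(\xi)$ is finite and continuous.

We use the Hautus test [6]: a direct sum of systems with disjoint spectra is observable, or controllable, if and only if each summand is. It shows that $\Gamma_y$ has full column rank for almost every $y$, so $Z(\xi)>0$.

By Lemmas 4.4 and 4.5, the measure $L_n\varphi\,dw/(c_*\zeta_n)$ and the image of $\pi_{\xi_n}dy$ under $\Psi_n$ differ by at most $2\eta/c_*+o(1)$ in total variation. Let $\eta\to0$, normalize, and use the tightness of $\xi_n$. **End of Proof**

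**Proof of Theorem 4.1:** By Theorem 4.2, we can couple $w$ and $y$ so that $w=\Psi_n(y)$ with probability tending to one. Since (8) does not involve $u$, the $u_j$ are i.i.d. uniform on $\mathcal I$ and independent of the data.

For a matrix $V$ with $q$ rows, write $\mathcal G(V)=\sum_{i=0}^{T-2}A^iVV^\top(A^i)^\top$. As quadratic forms, $P$ and $\mathcal G(D)$ are comparable up to constants. Next,
$$\hat P=\sum_t\operatorname{Cov}(z_t,X)\,\Sigma^{-1}\operatorname{Cov}(z_t,X)^\top,$$
$$\operatorname{Cov}(z_{t+1},x_{\tau+1})-\operatorname{Cov}(z_t,x_\tau)=A^{t-1}D\,(CA^{\tau-1}D)^\top,$$
and $\operatorname{Cov}(z_t,x_\tau)=0$ if $t=1$ or $\tau=1$. Since $\Sigma\to\Sigma_0$, it follows that $\hat P$ is comparable to $\mathcal G(DM^\top)$.

The matrices $g^{\pm1}$ are bounded in probability, so we may take $g=I$. The diagonal matrices in (7) commute with $\Lambda$. Factor out
$$I_r\oplus\epsilon^{(1/2-u)_+},\qquad I_r\oplus\epsilon^{1-u},\qquad I_r\oplus\epsilon^u$$
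from both sides of $\mathcal G(D)$, $\mathcal G(DM^\top)$ and $Q$, respectively. What remains converges, locally uniformly in $y$, to a Gramian of a direct sum with state matrix $A_0\oplus\Lambda$. The true summand is controllable and observable. By the Hautus test, all three limits are positive definite provided that $(c,\Lambda)$ is observable and the pairs
$$(\Lambda,d),\qquad\big(\Lambda,\ bM_0^\top+1_{\{\nu>s\}}dF^\top\big)$$
are controllable.

The conditions on $(c,\Lambda)$ and $(\Lambda,d)$ hold almost everywhere. If $s\ge1$, the last condition is the nonvanishing of a polynomial in $b$. It holds for large multiples of any $b$ with $(\Lambda,b)$ controllable, and hence almost everywhere. If $s=0$, then $r=0$ and $dF^\top=dd^\top\Gamma(\Lambda,c)^\top$, which almost everywhere has the same range as $d$.

For bounded $\xi_n$, the laws of $y$ are tight and have locally uniformly bounded densities. So, with probability arbitrarily close to one, $y$ lies in a compact set on which all three limits are positive definite. The eigenvalues therefore have the exact orders of the squared diagonal factors. Substituting $\epsilon^2=1/n$ gives the table. **End of Proof**

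The theorems answer the question about the hidden dimension and the hidden path.

**Corollary 4.1** *Let $w$ be drawn from the posterior and coupled with $y$ as above.*

1. *With probability tending to one, the number of eigenvalues of $P(w)$ above $1/\log n$ is $r$ if $\nu\ge m$, and $q$ otherwise. For $\hat P(w)$, the number is $r$ if $\nu\ge s$, and $q$ otherwise.*
2. *For any fixed sequence $X$, the conditional law of $(z_t)$ given $X$ under $w$ is within $o_p(1)$, in Prokhorov distance, of the law of*
$$g\begin{pmatrix}z^0_t\\ z'_t\end{pmatrix},\qquad z'_{t+1}=\Lambda z'_t+1_{\{\nu<s\}}\,b\,e^0_t+1_{\{\nu<m\}}\,d\,e'_t,\qquad z'_1=0 .$$
*Here $(z^0,e^0)$ has the conditional law of the true states and process noises given $X$, and $e'$ is independent standard normal noise.*

**Proof:** The first statement is read from the table, since in the critical case the $u_j$ avoid the endpoints almost surely. The law in the second statement is the conditional law under $\Psi_\infty(y)$. The conditional mean and covariance are continuous in the parameter, and $w-\Psi_\infty(y)\to0$ in probability. **End of Proof**

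Learning the initial state shifts both thresholds by one.

**Corollary 4.2** *Let $z_1$ be part of the parameter. Suppose that the true system has initial state $z_1^0$, that $(C_0,A_0)$ is observable, that $(A_0,[z_1^0,B_0])$ is controllable, and that $B_0$ has rank $s$. Then Theorem 4.1 holds with $s+1$ and $m+1$ in place of $s$ and $m$ in $f$ and in the table.*

**Proof:** Attach $z_1$ to $B$ as an extra column on which $\mathbb O(m)$ does not act. Let $\mu=(CA^{t-1}z_1)_{t\le T}$ be the mean of $X$, and include $\|\mu-\mu_0\|/\epsilon$ in the maximum defining $\rho$. Define $\xi_n$ from the centered sample covariance. Put $\xi'_n=(\bar X-\mu_0)/\epsilon$, where $\bar X$ is the sample mean, and $h'=(\mu-\mu_0)/\epsilon$. Then (5) acquires the factor
$$\exp\big(\tfrac12\xi_n'^\top\Omega_0\xi'_n-\tfrac12(\xi'_n-h')^\top\Omega(\xi'_n-h')\big).$$
For bounded $\xi'_n$, this factor is bounded, and it has Gaussian decay in $h'$ when $\|S-S_0\|\le1$. So Lemma 4.1 still holds. Along (7), $h'$ converges locally uniformly to a limit independent of $u$, which adds a factor to (8).

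In Lemma 4.2, the estimate $\Gamma z_1=\Gamma_0z_1^0+O(\epsilon)$ for the new column follows directly from $\rho\le R$. The space $\Theta_1$ gains $r$ dimensions, while $\Theta_2$, $\mathfrak u$ and (14) are unchanged. The box volume gains the factor $\epsilon^r\prod_j\sigma_j$. Thus $\lambda_0$ increases by $r$ and $f(u)$ increases by $1-u$, which is the stated substitution. Lemmas 4.3–4.5 then hold with the same proofs.

Finally, $P$ and $\hat P$ both gain the term $\sum_tA^{t-1}z_1z_1^\top(A^{t-1})^\top$. Its redundant rows have the scale $\epsilon^{1-u}$. The new column of $b$ makes the redundant pair for $\hat P$ controllable almost everywhere, so the proof of Theorem 4.1 applies. **End of Proof**

### 4.4 The one-dimensional case

The setting of [7] is $p=q=m=1$, $r=s=0$ and $\gamma=0$. It lies exactly on the threshold $\nu=m$. By Theorem 4.2,
$$\Big(-\frac{\log|C|}{\log n},\ -\frac{\log|D|}{\log n}\Big)\ \longrightarrow\ \Big(\upsilon,\ \frac14-\upsilon\Big)\quad\text{in law},\qquad\upsilon\sim\text{Uniform}\big[0,\tfrac14\big].$$
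The posterior is thus spread evenly, on a logarithmic scale, along the hyperbolas $|CD|\asymp n^{-1/4}$. This accounts for the two regions seen in the samples of [7]. It also shows that both coefficients eventually tend to zero, so the adverse estimate disappears in this example.

That conclusion is fragile. If the learner has $q=m=2$, or if $z_1$ is learned, the adverse estimate occurs with probability tending to one.

## 5 Discussions and Conclusions

Consider first the ordinary learner, with $m=q$ and $\gamma=0$. If it has more states than outputs, every redundant state keeps moving, however many sequences are observed. When $s\le p<q$, this movement is driven by noise independent of the data. It appears in sampled paths but not in their conditional mean. When $p<s$, the redundant states are also driven by the true noise. The Kalman estimate then moves in $q-r$ additional directions, with dynamics $\Lambda$ that the true system does not have.

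Corollary 4.1 also gives a remedy. Within the family (4), the redundant states stop if and only if $\gamma\ge m-p$. This condition involves nothing about the true system. Under it, one posterior draw reveals $r$, and the hidden path is asymptotically a linear image of a path drawn from the true conditional law. The exponent $\gamma$ plays the role of the Dirichlet parameter in [9].

Theorem 4.2 has two further consequences. At either threshold, all spurious eigenvalues are real with probability tending to one, although the prior is on full matrices. Also, $-\log Z_n-\lambda\log n+k_*\log\log n$ converges in law, where
$$\lambda=\frac{\lambda_0}2+\frac k2\min\Big\{\nu,\ \frac{\nu+s}2,\ \frac{m+s}2\Big\}.$$
In the one-dimensional case, $\lambda=1/4$, compared with the bound $1/2$ in [7].

As in [7], the analysis concerns many independent sequences of fixed length with known observation noise. It does not cover a single long sequence or lengths $T\le q+r$.

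In conclusion, the posterior of a redundant linear dynamical system has the explicit asymptotic form (7)–(8) for every true system. Whether redundant states stop, move unobserved, or enter the Kalman estimate is decided by comparing $p+\gamma$ with the numbers of noise sources in the learner and in the true system.

## References

[1] M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, Vol. 18, pp. 924–933, 2005.

[2] S. Boucksom and M. Jonsson. Tropical and non-Archimedean limits of degenerating families of volume forms. *J. Éc. polytech. Math.*, Vol. 4, pp. 87–139, 2017.

[3] A. Bryutkin, M. E. Levine, I. Urteaga, and Y. Marzouk. Canonical Bayesian linear system identification. arXiv:2507.11535, 2025.

[4] E. Gassiat and J. Rousseau. About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli*, Vol. 20, pp. 2039–2075, 2014.

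[5] R. E. Kalman. A new approach to linear filtering and prediction problems. *J. Basic Engineering*, Vol. 82, pp. 35–45, 1960.

[6] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[7] T. Naito and K. Yamazaki. Singularities of one-dimensional linear dynamical systems and its effect on the Bayesian generalization error. *Technical Report on Information-Based Induction Sciences (IBIS2009)*, 2009.

[8] T. Naito and K. Yamazaki. Asymptotic marginal likelihood on linear dynamical systems. *IEICE Trans. Information and Systems*, Vol. E97-D, pp. 884–892, 2014.

[9] J. Rousseau and K. Mengersen. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. Royal Statistical Society B*, Vol. 73, pp. 689–710, 2011.

[10] Z. Treisman. Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression. arXiv:2612.21638, 2026.

[11] S. Watanabe. *Mathematical Theory of Bayesian Statistics*. CRC Press, 2018.

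[12] K. Yamazaki. Asymptotic accuracy of Bayes estimation for latent variables with redundancy. *Machine Learning*, Vol. 102, pp. 1–28, 2016.
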